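# Páles–Zeidan derivatives that allow or force a strict local Pareto minimum of order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the Clarke derivatives and the upper and lower Páles–Zeidan derivatives at one point reveal about a locally Lipschitz multiobjective problem with inequality and set constraints. In the known Fritz John necessary condition, any one upper derivative can be replaced by the lower one, but in general two cannot. Our main theorem is a converse. It holds in every Banach space, provided that the constraint set is locally $C^2$-diffeomorphic to a closed convex cone. If the strengthened condition holds with a uniform positive constant, then some problem with exactly the same derivatives has a strict local Pareto minimum of order two. For general closed constraint sets, no direction-by-direction necessary condition has such a converse. In finite dimensions, for an arbitrary constraint set, we also characterize the derivatives that force a strict local Pareto minimum of order two.

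*Key words and phrases:* Second-order optimality conditions; Páles–Zeidan derivatives; strict local Pareto minima

*2020 Mathematics Subject Classification:* 90C46; 90C29; 49J52

## 1. Introduction

Páles and Zeidan [13] obtained second-order necessary conditions for Lipschitz problems by combining the Clarke derivative with an upper second-order derivative taken along rays. Related necessary conditions were given by Ivanov [9], Constantin [3, 4], Luu [11], and Xiao, Tuyen, Yao and Wen [17]. Luu and Tung [12] treated strict local Pareto minima of order two, using upper derivatives in their necessary conditions and lower derivatives in a proposed sufficient condition.

Sufficiency is delicate. Ginchev and Ivanov [6] showed that the classical test with derivatives along rays is valid for $C^{1,1}$ data and fails for $C^1$ data. Tuyen, Yao, Wen and Xiao [16] recovered it for $C^1$ data under an additional first-order hypothesis.

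Call the Clarke derivative and the two Páles–Zeidan derivatives of a function at a point its *jet*. A jet describes each function and each ray separately. It records neither the speed of convergence nor the scales at which the upper and lower limits are approached. The use of both derivatives in [12] therefore suggests two questions. Which jets *allow* a strict local Pareto minimum of order two, in the sense that some problem with these jets has one? Which jets *force* it, in the sense that every such problem has one? The answers are the strongest necessary condition and the weakest sufficient condition expressible through these derivatives.

We answer the first question in all Banach spaces, for constraint sets that are locally $C^2$-diffeomorphic to a closed convex cone. We answer the second in finite dimensions, for all constraint sets. Neither answer requires a qualification of the inequality constraints or finiteness of the second-order derivatives. A first-order precedent for testing a condition by constructing a function with prescribed derivative is the work of Gould and Tolle [7]. We know of no earlier converse theorem for the Páles–Zeidan conditions.

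Section 2 fixes the notation. Section 3 strengthens the primal and dual necessary conditions, and Section 4 proves their converse. Section 5 characterizes the jets that force minimality. It also shows that the sufficient condition of [12] needs a further hypothesis.

## 2. Preliminaries

Let $X\ne\{0\}$ be a real Banach space with unit sphere $\mathbb S$, and let $C\subset X$. Consider the problem
$$
\text{(MP)}\qquad \min\{(f_1(x),\dots,f_m(x)):\ x\in C,\ g_i(x)\le0\ (i\in I)\},
$$
where $I$ is finite. At the feasible point under study, the objectives and active constraints are assumed locally Lipschitz, and the inactive constraints continuous. We discard the inactive constraints and translate so that the point is $0$ and $f(0)=0$.

Let $\mathcal L$ be the space of real functions that are Lipschitz near $0$ and vanish at $0$. List the objectives, followed by the active constraints, as $h=(h_1,\dots,h_p)\in\mathcal L^p$. Put $P=\{1,\dots,p\}$, and let $e_k=1$ for $k\le m$ and $e_k=0$ for $k>m$. The set $C$ and the numbers $m,p$ stay fixed, so we identify a problem with $h$.

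The point $0$ is a *weak local Pareto minimum* if no nearby feasible point makes all objectives negative. It is a *strict local Pareto minimum of order two* [10] if and only if, for some $\alpha>0$,
$$
\max_{k\in P}\Big\{h_k(x)-\frac\alpha2e_k\|x\|^2\Big\}>0\qquad(x\in C\setminus\{0\}\text{ near }0).\tag{2.1}
$$

For $\varphi\in\mathcal L$, the Clarke derivative [2] and the upper Páles–Zeidan derivative at $0$ are
$$
\varphi^0(u)=\limsup_{x\to0,\ t\downarrow0}\frac{\varphi(x+tu)-\varphi(x)}t,\qquad
\varphi^{00}_+(u)=\limsup_{t\downarrow0}\frac{\varphi(tu)-t\varphi^0(u)}{t^2/2}.
$$
The lower derivative $\varphi^{00}_-$ is the corresponding lower limit. Both second-order derivatives take values in $[-\infty,\infty]$ and are positively homogeneous of degree two. The *jet* of $\varphi$ is $(\varphi^0,\varphi^{00}_-,\varphi^{00}_+)$. We write $(\sigma_k,a_k,b_k)$ for the jet of $h_k$, and call the family of these triples the jet of $h$.

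The function $\varphi^0$ is the support function of the Clarke subdifferential $\partial\varphi(0)$. If $y_n\to0$, $\rho_n\to0^+$ and $z_n\to z$, then
$$
\varphi(y_n+\rho_nz_n)\le\varphi(y_n)+\rho_n\big(\varphi^0(z)+o(1)\big).\tag{2.2}
$$

We call $\varphi$ *regular* if $\varphi(tu)/t\to\varphi^0(u)$ as $t\downarrow0$ for every $u$. For Lipschitz functions this is the same as the strict regularity of [12]. A problem is regular if every $h_k$ is regular.

We call $\psi\in\mathcal L$ *flat* if its Lipschitz constant on the ball $B(0,r)$ tends to $0$ with $r$. Flat functions form a vector lattice. If $\sigma$ is continuous and sublinear and $\psi$ is flat, then $\sigma+\psi$ is regular with Clarke derivative $\sigma$.

Let $T(C)$ be the contingent cone of $C$ at $0$, and put
$$
A^2(C,u)=\{v:\ \operatorname{dist}(tu+\tfrac12t^2v,C)=o(t^2)\text{ as }t\downarrow0\}.
$$
A direction $u\in T(C)$ is *critical* if $\sigma_k(u)\le0$ for all $k$. We set $P(u)=\{k:\sigma_k(u)=0\}$.

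We say that $C$ is *conic at $0$* if $C=\Phi(K)$ near $0$, where $K$ is a closed convex cone and $\Phi$ is a local $C^2$ diffeomorphism with $\Phi(0)=0$ and $\Phi'(0)=\mathrm{Id}$. This covers $C=X$ and convex polyhedra. In finite dimensions it covers all $C^2$-cone reducible sets in the sense of [1].

For such a set, $T(C)=K$. With $\Gamma(u)=\Phi''(0)(u,u)$, Taylor's formula gives
$$
K+\Gamma(u)\subset A^2(C,u)\qquad(u\in K),\tag{2.3}
$$
$$
\operatorname{dist}\big(x-\tfrac12\Gamma(x),K\big)=o(\|x\|^2)\qquad(x\to0,\ x\in C).\tag{2.4}
$$

## 3. Primal and dual second-order necessary conditions

For $l\in P$, define $c^l(u)\in[-\infty,\infty]^p$ by
$$
c^l_l(u)=a_l(u),\qquad c^l_k(u)=b_k(u)\quad(k\ne l).
$$
For $\alpha\ge0$, consider the following condition.

**(N$_\alpha$)** For every critical $u\in\mathbb S$ and every $l\in P$, there is no $v\in A^2(C,u)$ such that
$$
\sigma_k(v)+c^l_k(u)<\alpha e_k\qquad(k\in P(u)).\tag{3.1}
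$$
Throughout, a system with an empty index set is satisfied by every vector.

**Theorem 3.1.** *Let $C$ be any set containing $0$. If $0$ is a strict local Pareto minimum of order two, then (N$_\alpha$) holds for some $\alpha>0$. If $0$ is a weak local Pareto minimum, then (N$_0$) holds.*

**Remark 3.1.** Since $a_l\le b_l$, this contains [12, Theorem 3.2]. The proof is the usual one, applied along a sequence chosen for $h_l$. Reading all the functions along a common sequence also underlies the set-valued derivatives of Gutiérrez, Jiménez and Novo [8].

*Proof.* Take $\alpha$ from (2.1) in the first case, and $\alpha=0$ in the second. Suppose that $u,l,v$ satisfy (3.1). Choose $t_n\downarrow0$ along which the lower limit $a_l(u)$ is attained, and points $x_n=t_nu+\frac12t_n^2v_n\in C$ with $v_n\to v$.

For $k\notin P(u)$, (2.2) gives $h_k(x_n)\le t_n(\sigma_k(u)+o(1))<0$. For $k\in P(u)$, it gives
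$$
\limsup_{n\to\infty}\frac{h_k(x_n)}{t_n^2/2}\le c^l_k(u)+\sigma_k(v)<\alpha e_k.
$$
Since $\|x_n\|/t_n\to1$, we get $h_k(x_n)<\frac\alpha2e_k\|x_n\|^2$ for all $k$ and all large $n$. This contradicts minimality. ∎

**Example 3.2.** Let $C=X=\mathbb R^2$ and
$$
f_1(x)=x_2+x_1^2\big(\beta+\sin\log|x_1|\big),\qquad
f_2(x)=-x_2+x_1^2\big(\beta+\sin(\omega+\log|x_1|)\big),
$$
extended continuously to $x_1=0$. These functions are $C^1$, with
$$
a_k(u)=2(\beta-1)u_1^2,\qquad b_k(u)=2(\beta+1)u_1^2.
$$
The jet does not depend on $\omega$, and the critical unit directions are $\pm(1,0)$. The identity $2\max\{f_1,f_2\}=f_1+f_2+|f_1-f_2|$ shows that $0$ is a strict local Pareto minimum of order two exactly when $\beta>|\cos(\omega/2)|$.

The condition of [12, Theorem 3.2] holds for all $\beta>-1$. Condition (N$_\alpha$) holds for some $\alpha>0$ exactly when $\beta>0$, so it is strictly stronger. For $\omega=\pi$ and $0<\beta<1$, we have a strict minimum of order two although $a_1(1,0)=a_2(1,0)<0$. Hence two lower derivatives cannot be used in (3.1).

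**Corollary 3.3.** *Let $C=X$, and suppose that $a_k(u)$ and $b_k(u)$ are finite for critical $u$ and $k\in P(u)$. Then (N$_\alpha$) holds if and only if, for every critical $u\in\mathbb S$ and every $l\in P$, there are $\lambda_k\ge0$ $(k\in P(u))$, not all zero, with*
$$
0\in\sum_{k\in P(u)}\lambda_k\partial h_k(0),\qquad
\sum_{k\in P(u)}\lambda_kc^l_k(u)\ge\alpha\sum_{k\in P(u)}\lambda_ke_k.
$$

*Proof.* By the convex theorem of the alternative [5], (3.1) has no solution in $X$ if and only if some nonzero $\lambda\ge0$ satisfies
$$
\sum_{k\in P(u)}\lambda_k\big(\sigma_k(v)+c^l_k(u)-\alpha e_k\big)\ge0\qquad(v\in X).
$$
By homogeneity, this splits into $\sum\lambda_k\sigma_k\ge0$, which is the stated inclusion, and the stated inequality. ∎

## 4. The converse of the second-order necessary conditions

**Theorem 4.1.** *Let $X$ be a Banach space, let $C$ be conic at $0$, and let $h\in\mathcal L^p$ satisfy (N$_\alpha$) with $\alpha\ge0$. Then there is a regular problem $\tilde h$ that has the same jet as $h$ and satisfies (2.1) with this $\alpha$.*

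*Consequently, for such $C$, a jet allows a strict local Pareto minimum of order two if and only if it satisfies (N$_\alpha$) for some $\alpha>0$. It allows a weak local Pareto minimum if and only if it satisfies (N$_0$).*

**Remark 4.1.** Thus, for conic $C$, every necessary condition that depends only on $C$ and the jet follows from Theorem 3.1. This remains true for conditions asserted only for regular problems. Constraint qualifications of Abadie or Zangwill type, as in [4, 17], use information beyond the jet.

Condition (N$_\alpha$) concerns one ray at a time, whereas (2.1) must hold on a whole neighborhood. The functions $a_k,b_k$ may be discontinuous and infinite, and $\mathbb S$ need not be compact. We shall rearrange the oscillations of the second-order quotients on all rays at once, and then slow them down until they no longer affect the Clarke derivatives.

Call $q:[1,\infty)\times\mathbb S\to\mathbb R$ *admissible* if it is bounded and Lipschitz on each $[1,N]\times\mathbb S$. A *clock* is a nonincreasing function $\gamma:(0,t_0]\to[1,\infty)$ such that
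$$
\gamma(t)\to\infty\quad(t\downarrow0),\qquad|\gamma(t)-\gamma(t')|\le|\log t-\log t'|.
$$
A statement holds *for all slow clocks* if there are numbers $\varepsilon_N>0$ such that it holds for every clock satisfying
$$
\gamma(t)\ge N\ \Longrightarrow\ t\le\varepsilon_N\qquad(N=1,2,\dots).
$$
Such clocks exist: choose compact intervals $I_N\subset(0,\varepsilon_N]$ with $3\max I_{N+1}\le\min I_N$, put $\gamma=N$ on $I_N$, and interpolate linearly in $\log t$. Any given function of $t$ that tends to $0$ as $t\downarrow0$ is bounded by $1/\gamma(t)$ for all slow clocks.

We write
$$
q^\gamma(x)=\tfrac12\|x\|^2q\big(\gamma(\|x\|),x/\|x\|\big),\qquad q^\gamma(0)=0.
$$

**Lemma 4.2.** *(a) Let $q$ be admissible. For all slow clocks, $q^\gamma$ is flat and $|q^\gamma(x)|\le\|x\|^{3/2}$. If $\sigma$ is continuous and sublinear, then $\sigma+q^\gamma$ is regular, and its jet at $u\in\mathbb S$ is*
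$$
\Big(\sigma(u),\ \liminf_{s\to\infty}q(s,u),\ \limsup_{s\to\infty}q(s,u)\Big).
$$
*(b) For every clock and every $Z\in\mathcal L$, the function $Z(x)/\gamma(\|x\|)$, with value $0$ at $0$, is flat.*

*Proof.* The local Lipschitz constants of $\gamma(\|x\|)$ and $x/\|x\|$ at $x\ne0$ are at most $1/\|x\|$ and $2/\|x\|$.

(a) Let $L_N\ge1$ bound $|q|$ and its Lipschitz constant on $[1,N+1]\times\mathbb S$. Where $N\le\gamma(\|x\|)<N+1$, we have $|q^\gamma(x)|\le L_N\|x\|^2$, and the local Lipschitz constant of $q^\gamma$ is at most $3L_N\|x\|$. For $\varepsilon_N=(3L_N)^{-2}$, these bounds are at most $\|x\|^{3/2}$ and $\|x\|^{1/2}$. Flatness follows by integrating along segments. The formula for the jet follows because $\gamma$ is continuous and tends to infinity.

(b) If $Z$ has Lipschitz constant $L$, the quotient has local Lipschitz constant at most $2L/\gamma(\|x\|)$. ∎

Put $Q=[-1,1]^p$ and $Q_j=Q\cap j^{-1}\mathbb Z^p$. For $y,r\in Q$, let $y\vee r$ be their coordinatewise maximum. Let $\pi(y,r,\cdot)$ run affinely from $y$ to $y\vee r$ on $[0,\frac12]$, and from $y\vee r$ to $r$ on $[\frac12,1]$. The map $\pi$ is Lipschitz in all its arguments.

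**Lemma 4.3.** *Suppose that sets $W_j(u)\subset Q$, for $j\ge1$ and $u\in\mathbb S$, satisfy:*

1. *$W_{j+1}(u)\subset W_j(u)$ and $W_j(u)\cap Q_j\ne\emptyset$;*
2. *if $y,r\in W_j(u)$, then $\pi(y,r,[0,1])\subset W_j(u)$;*
3. *$\{u:r\in W_j(u)\}$ is open in $\mathbb S$ for each $r\in Q_j$.*

*Then there is a map $Y:[1,\infty)\times\mathbb S\to Q$ with admissible components such that, for every $u$:*

*(a) for each $j$, we have $Y(s,u)\in W_j(u)$ for all large $s$;*

*(b) the limit of any convergent sequence $r^j\in W_j(u)\cap Q_j$ is a cluster point of $Y(s,u)$ as $s\to\infty$.*

*Proof.* Enumerate the pairs $(j,r)$ with $r\in Q_j$ as $(j_\nu,r_\nu)$, $\nu\ge1$, with $j_\nu$ nondecreasing. Put
$$
U_\nu=\{u:r_\nu\in W_{j_\nu}(u)\},\qquad
\delta_\nu(u)=\min\{1,\operatorname{dist}(u,\mathbb S\setminus U_\nu)\},
$$
with $\delta_\nu=1$ if $U_\nu=\mathbb S$. Each $\delta_\nu$ is Lipschitz and is positive exactly on $U_\nu$.

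Define $z_N(u)$ by starting at $0\in Q$ and applying successively the maps
$$
z\mapsto\pi\big(z,r_\nu,\min\{1,N\delta_\nu(u)\}\big),\qquad\nu=1,\dots,N.
$$
Each $z_N$ is Lipschitz. Fix $u$ and $j$, and choose $\nu$ with $j_\nu=j$ and $u\in U_\nu$. When $N\ge\max\{\nu,1/\delta_\nu(u)\}$, step $\nu$ produces $r_\nu\in W_j(u)$. Every later step either does nothing or moves along $\pi$ toward a point of $W_j(u)$. Hence $z_N(u)\in W_j(u)$ for all large $N$.

Take a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $[\frac12,4]$. Let $N\mapsto(\nu(N),i(N))$ enumerate all pairs of positive integers without repetition. Set
$$
z'_N(u)=\pi\Big(z_N(u),\,r_{\nu(N)},\,\chi\big(2^{i(N)}\delta_{\nu(N)}(u)\big)\Big).
$$
If $u\notin U_\nu$, all the weights $\chi(2^i\delta_\nu(u))$ vanish. If $u\in U_\nu$, finitely many of them are nonzero, and at least one equals $1$.

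For fixed $u$ and $j$, only finitely many $N$ therefore have both $j_{\nu(N)}<j$ and a nonzero weight. Thus $z'_N(u)\in W_j(u)$ for all large $N$. Moreover, every $r\in W_j(u)\cap Q_j$ equals $z'_N(u)$ for some $N$ with $j_{\nu(N)}=j$, and different $j$ give different $N$. The map
$$
Y(N+w,u)=\pi\big(z'_N(u),z'_{N+1}(u),w\big)\qquad(0\le w\le1)
$$
consequently satisfies (a) and (b). ∎

*Proof of Theorem 4.1.* Subtracting the flat function $\frac\alpha2e_k\|x\|^2$ from $h_k$ reduces the problem to $\alpha=0$. It is then enough to find functions $\tilde h_k=\sigma_k+\text{flat}$, with the given jets, such that
$$
\max_k\tilde h_k\ge0\quad\text{on }C\text{ near }0.\tag{4.1}
$$
Indeed, adding $\|x\|^3$ to each function makes the inequality strict away from $0$ and changes no jet.

*Step 1: a scalar form of the condition.* We have $\max_k\sigma_k\ge0$ on $K$. Otherwise some critical $u\in\mathbb S$ would have $P(u)=\emptyset$, and $v=\Gamma(u)$ would violate (N$_0$) by (2.3).

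For $y\in\mathbb R^p$ and $u\in\mathbb S$, put
$$
\phi(y,u)=\inf_{v\in K}\max_{k\in P}\big\{\sigma_k(v+\Gamma(u))+y_k\big\}.
$$
Since $\Gamma$ is bounded and Lipschitz on $\mathbb S$, the function $\phi$ is finite and Lipschitz, and
$$
\phi(y,u)\ge\min_ky_k-\kappa\tag{4.2}
$$
for a constant $\kappa\ge0$. It is nondecreasing in $y$.

Let $u$ be critical. Replacing $v$ by $v+\lambda u\in K$ and letting $\lambda\to\infty$ sends the terms with $k\notin P(u)$ to $-\infty$ and does not increase the others. Hence the maximum may be restricted to $P(u)$, and $\phi(y,u)$ depends only on the coordinates in $P(u)$. By (N$_0$) and (2.3), for critical $u$ and any $l\in P$,
$$
y_k\ge c^l_k(u)\ \ (k\in P(u))\quad\Longrightarrow\quad\phi(y,u)\ge0.\tag{4.3}
$$

*Step 2: rearranging the quotients.* Let $\theta(y)=y/(1+|y|)$, extended to an increasing homeomorphism $[-\infty,\infty]\to[-1,1]$ and applied coordinatewise to vectors. Choose $\delta_0>0$ so that $h$ is Lipschitz on the closed ball of radius $\delta_0$. Let $a_{kj}(u)$ and $b_{kj}(u)$ be the infimum and supremum of
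$$
\theta\Big(\frac{h_k(tu)-t\sigma_k(u)}{t^2/2}\Big)\qquad\text{over }0<t<\delta_0/j.
$$
The functions $a_{kj}$ are upper semicontinuous and increase to $\theta(a_k)$. The functions $b_{kj}$ are lower semicontinuous and decrease to $\theta(b_k)$. Define the box
$$
R_j(u)=\{r\in Q:\ a_{kj}(u)-2/j<r_k<b_{kj}(u)+2/j\ \ (k\in P)\}.
$$
Let $G_j(u)$ consist of the $r\in Q$ for which at least one of the following holds:

- **(G1)** $u$ is not critical;
- **(G2)** $r_k=1$ and $\sigma_k(u)>-1/j$ for some $k$;
- **(G3)** $\phi(y,u)>-1/j$ for some $y\in\mathbb R^p$ with $\theta(y)\le r$.

We verify the hypotheses of Lemma 4.3 for $W_j=R_j\cap G_j$. These sets decrease with $j$. For fixed $r$, all the defining conditions are open in $u$. The set $G_j(u)$ is upward closed in $Q$, and each point of the path $\pi(y,r,\cdot)$ dominates $y$ or $r$. This path also stays in every box containing $y$ and $r$. Thus hypotheses 2 and 3 hold.

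Let $c$ be one of the vectors $c^1(u),\dots,c^p(u)$ or $(b_k(u))_{k\in P}$. Define $r\in Q_j$ by letting $r_k$ be the least element of $j^{-1}\mathbb Z$ strictly greater than $\theta(c_k)$, with $r_k=1$ if $c_k=+\infty$. Then
$$
r_k>-1,\qquad|r_k-\theta(c_k)|\le1/j,\qquad r\in R_j(u).
$$
If (G1) and (G2) fail, then $u$ is critical and $r_k<1$ for $k\in P(u)$. Take $y_k=\theta^{-1}(r_k)$ when $r_k<1$, and $y_k=0$ otherwise. Then (4.3) gives (G3). Hence $r\in W_j(u)$, and hypothesis 1 holds.

Let $Y$ be given by Lemma 4.3. By (b), each of the above vectors $\theta(c)$ is a cluster point of $Y(\cdot,u)$. By (a), all cluster points lie in $\prod_k[\theta(a_k(u)),\theta(b_k(u))]$. The admissible functions
$$
q_k(s,u)=\max\big\{-s,\ \min\{\theta^{-1}(Y_k(s,u)),\,s^3\}\big\}
$$
therefore satisfy
$$
\liminf_{s\to\infty}q_k(s,u)=a_k(u),\qquad\limsup_{s\to\infty}q_k(s,u)=b_k(u).\tag{4.4}
$$

Write $q=(q_k)$ and put
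$$
\Delta(s,u)=\max\{0,-\phi(q(s,u),u)\}+1/s.
$$
This function is admissible, and $0<\Delta(s,u)\le s+\kappa+1$ by (4.2). We claim that, for each critical $u$ and each $\epsilon>0$, all large $s$ satisfy
$$
\Delta(s,u)\le\epsilon\quad\text{or}\quad q_k(s,u)=s^3\text{ for some }k\in P(u).\tag{4.5}
$$

Choose $j\ge2/\epsilon$ so large that $\sigma_k(u)>-1/j$ only for $k\in P(u)$. For large $s\ge j$, we have $Y(s,u)\in G_j(u)$. If the second alternative in (4.5) fails, then (G2) fails, so (G3) holds with some $y$. In that case
$$
q_k(s,u)\ge\theta^{-1}(Y_k(s,u))\ge y_k\qquad(k\in P(u)).
$$
Step 1 gives $\phi(q(s,u),u)>-1/j$, and so $\Delta(s,u)\le2/j$. This proves (4.5).

*Step 3: the new problem.* Choose a clock so slow that Lemma 4.2(a) applies to $q_1,\dots,q_p$ and $\Delta$. By (2.4), we may also require that for every small $x=tu\in C$, with $t>0$ and $u\in\mathbb S$, there is $v\in K$ such that
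$$
\sigma_k(x)\ge\frac{t^2}2\Big(\sigma_k(v+\Gamma(u))-\frac1{\gamma(t)}\Big)\qquad(k\in P).
$$
Put $H_k=\sigma_k+q_k^\gamma$ and $H=\max_kH_k$. By (4.4), $H_k$ has the jet of $h_k$. The definitions of $\phi$ and $\Delta$ give
$$
H\ge-\Delta^\gamma\quad\text{on }C\text{ near }0.\tag{4.6}
$$

Now set
$$
Z(x)=\max\{H(x),0\}+\operatorname{dist}(x,C),
$$
$$
\psi(x)=\max\Big\{0,\ \Delta^\gamma(x)-\frac{Z(x)}{\gamma(\|x\|)}\Big\},\qquad\tilde h_k=H_k+\psi.
$$
The function $\psi$ is nonnegative, and it is flat by Lemma 4.2. If $x\in C$ and $H(x)<0$, then $Z(x)=0$ and $\psi(x)=\Delta^\gamma(x)$. Thus (4.6) gives (4.1).

It remains to prove that $\psi(tu)=o(t^2)$ for every $u\in\mathbb S$, so that adding $\psi$ changes no jet.

If $u$ is not critical, then $\max_k\sigma_k(u)>0$ or $u\notin T(C)$. In either case, $Z(tu)\ge\epsilon_0t$ for some $\epsilon_0>0$ and all small $t$. Since $\gamma(t)=O(\log(1/t))$ and $\Delta^\gamma(tu)\le t^{3/2}$, we get $\psi(tu)=0$ for small $t$.

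If $u$ is critical, apply (4.5) with $s=\gamma(t)$. The first alternative gives $\psi(tu)\le\epsilon t^2/2$. For small $t$, the second gives
$$
\frac{Z(tu)}s\ge\frac{t^2s^2}2\ge\frac{t^2}2(s+\kappa+1)\ge\Delta^\gamma(tu),
$$
and hence $\psi(tu)=0$. This proves the first assertion of the theorem. The equivalences follow from it and Theorem 3.1. ∎

Some restriction on $C$ is unavoidable. For a general closed set, no necessary condition that examines finitely many directions at a time can have such a converse.

**Example 4.4.** Let $X=\mathbb R^3$ be Euclidean, let $E$ be the unit circle in the plane $x_3=0$, and let $w=(0,0,1)$. Choose a dense sequence $(u_i)$ in $E$ and points $u_{ij}\in E$ with $\|u_{ij}-u_i\|=1/j$. Put
$$
t_{ij}=2^{-i-j},\qquad x_{ij}=t_{ij}u_{ij}+it_{ij}^2w,\qquad C=\{0\}\cup\{x_{ij}:i,j\ge1\}.
$$
The set $C$ is compact. Take $p=m=1$ and $h(x)=-\|x\|^2$.

*No function $\tilde h$ with this jet has a local minimum on $C$ at $0$.* The closed sets
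$$
\{u\in E:\ \tilde h(tu)\le-t^2/2\text{ for }0<t\le1/n\},
$$
for large $n$, cover $E$. By Baire's theorem, one of them contains a neighborhood in $E$ of some $u_i$. For this $i$, (2.2) and $\tilde h^0=0$ give $\tilde h(x_{ij})\le-t_{ij}^2/2+o(t_{ij}^2)<0$ as $j\to\infty$.

*On any finite union $R$ of rays from $0$, however, $h$ agrees with a flat function that equals $\|x\|^2$ on $C$ near $0$.* For $u\in E$, we have
$$
\frac{\operatorname{dist}(x_{ij},\mathbb R_+u)}{t_{ij}^2}\ge\max\Big\{i,\ \frac{\|u_{ij}-u\|}{2t_{ij}}\Big\}\longrightarrow\infty\qquad(i+j\to\infty).
$$
The left side also tends to infinity for rays outside the plane. Hence $\operatorname{dist}(x,R)/\|x\|^2\to\infty$ as $x\to0$ in $C\setminus\{0\}$. For all slow clocks, the function
$$
-\|x\|^2+\min\big\{2\|x\|^2,\ \operatorname{dist}(x,R)/\gamma(\|x\|)\big\}
$$
has the stated properties.

## 5. Second-order sufficient conditions and their converse

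In this section $X=\mathbb R^d$ is Euclidean, and $C$ is any set containing $0$. For $u\in\mathbb S$, consider sequences
$$
x_n=t_nu+\rho_nz_n\in C,\qquad t_n\to0^+,\qquad z_n\to z.\tag{5.1}
$$
The limits $z$ obtained with $\rho_n=t_n^2/2$ form the outer second-order tangent set $T^2(C,u)$. Those obtained with $\rho_n/t_n\to0$ and $\rho_n/t_n^2\to+\infty$ form the asymptotic second-order cone $T''(C,u)$; see Penot [14].

Let $D_k=\{x:a_k(x)>-\infty\}$, which is a cone containing $0$. Put
$$
\tau_k(u)=\sup_{x\in D_k}\{\sigma_k(x)-\sigma_k(x-u)\}.
$$
Then $\tau_k\le\sigma_k$, with equality on $D_k$. Call $u\in T(C)$ *weakly critical* if $\tau_k(u)\le0$ for all $k$. If no $a_k$ takes the value $-\infty$, this is the same as being critical.

Let $P_*(u)=\{k\in P(u):a_k(u)>-\infty\}$. For $k\in P_*(u)$, define
$$
\ell_k(u;z)=\min\{\langle\xi,z\rangle:\ \xi\in\partial h_k(0),\ \langle\xi,u\rangle=0\}.
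$$
The directional derivative of the support function of a compact convex set is the support function of the corresponding exposed face [15, §23]. Hence
$$
\ell_k(u;z)=-\lim_{\lambda\to\infty}\sigma_k(\lambda u-z).\tag{5.2}
$$

We use two conditions on $u$.

**(S1)** No $z\in T^2(C,u)\cap u^\perp$ satisfies $\ell_k(u;z)+a_k(u)\le0$ for all $k\in P_*(u)$.

**(S2)** No nonzero $z\in T''(C,u)\cap u^\perp$ satisfies $\ell_k(u;z)\le0$ for all $k\in P_*(u)$.

**Theorem 5.1.** *Let $0\in C\subset\mathbb R^d$ and $h\in\mathcal L^p$.*

*(i) Every problem with the jet of $h$ has a strict local Pareto minimum of order two at $0$ if and only if (S1) and (S2) hold for all weakly critical $u\in\mathbb S$.*

*(ii) Every regular problem with the jet of $h$ has such a minimum if and only if (S1) and (S2) hold for all critical $u\in\mathbb S$.*

*In each case, if the condition fails, the class contains a problem for which $0$ is not even a weak local Pareto minimum.*

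**Remark 5.1.** For $C=X$ and $C^1$ data with finite second-order directional derivatives, (S1) and (S2) amount to conditions (I) and (II) of Tuyen, Yao, Wen and Xiao [16, Theorem 2.1]. Our proof of sufficiency follows the division into cases used in [14, 16]. As in [16], it only needs directions tangent to the feasible set. The additions are the treatment of Lipschitz data through $\ell_k$ and $\tau_k$, the arbitrary set $C$, and the converse.

*Proof. Sufficiency.* Suppose that a problem in the class, again denoted by $h$, has no strict local Pareto minimum of order two at $0$. There are feasible points $x_n\ne0$ such that
$$
x_n\to0,\qquad h_k(x_n)\le\|x_n\|^2/n\quad(k\in P),\qquad x_n/\|x_n\|\to u\in T(C).
$$
Write $x_n=t_nu+w_n$ with $w_n\perp u$. For large $n$ we have $t_n>0$, and $w_n=o(t_n)$.

In the regular case, $\sigma_k(u)=\lim h_k(x_n)/t_n\le0$, so $u$ is critical. In general, for $x\in D_k$, (2.2) gives
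$$
t_n\sigma_k(x)-O(t_n^2)\le h_k(t_nx)\le h_k(x_n)+t_n\big(\sigma_k(x-u)+o(1)\big).
$$
Thus $\tau_k(u)\le0$, and $u$ is weakly critical.

After passing to a subsequence, either $w_n/t_n^2$ converges or $\|w_n\|/t_n^2\to\infty$. Put $\rho_n=t_n^2/2$ in the first case and $\rho_n=\|w_n\|$ in the second. We may assume that $w_n/\rho_n\to z\in u^\perp$. For $k\in P_*(u)$ and $\lambda>0$, (2.2) gives
$$
h_k\big((t_n+\lambda\rho_n)u\big)\le h_k(x_n)+\rho_n\big(\sigma_k(\lambda u-z)+o(1)\big).
$$
Divide by $\rho_n$. The lower limit of the left side is at least $a_k(u)$ in the first case, and at least $0$ in the second. Letting $n\to\infty$ and then $\lambda\to\infty$, we see from (5.2) that $z$ violates (S1) or (S2), respectively.

*Necessity.* Suppose that (S1) or (S2) fails for some $u$ of the relevant kind and some $z$. Take a corresponding sequence (5.1). For each $k$ in turn, we construct $\tilde h_k$ with the jet of $h_k$, regular in case (ii), such that $\tilde h_k(x_n)<0$ along a subsequence. After $p$ successive extractions, the remaining points are feasible and make all objectives negative.

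Fix $k$ and omit it from the notation. Choose $\eta_n\downarrow0$ so slowly that
$$
t_n+\|x_n/t_n-u\|+\|z_n-z\|=o(\eta_n^4).\tag{5.3}
$$
In the case of (S2), require also $\eta_n\rho_n/t_n^2\to\infty$.

For small $\delta_0>0$, the function
$$
q(s,w)=\frac{h(\delta_0w/s)-\sigma(\delta_0w/s)}{(\delta_0/s)^2/2}
$$
is admissible. The intervals $I_n=[\eta_n^2t_n,\,t_n/\eta_n^2]$ shrink to $0$. Pass to a subsequence along which they are sufficiently separated. The construction preceding Lemma 4.2 then gives a clock that is constant on each $I_n$ and slow enough for that lemma. Thus $H=\sigma+q^\gamma$ is regular, has the jet of $h$, and satisfies $|H(x)-\sigma(x)|\le\|x\|^{3/2}$. Put
$$
V_n(x)=\sigma(x-x_n)+\eta_n\|x-x_n\|-t_n^3.
$$

Below we choose compact sets $\Omega_n$ with $x_n\in\Omega_n\subset\{x:\|x\|\in I_n\}$ and $V_n>H$ on $\partial\Omega_n$ for large $n$. Discarding finitely many terms, define
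$$
\tilde h=\min\{H,V_n\}\ \text{ on }\Omega_n,\qquad\tilde h=H\ \text{ elsewhere}.
$$
Then $\tilde h$ is continuous, $\tilde h\le H$, and $\tilde h(x_n)\le-t_n^3<0$.

For each $\epsilon>0$, the inequality
$$
F(y+v)-F(y)\le\sigma(v)+\epsilon\|v\|
$$
holds near $0$ for $F=H$, and for $F=V_n$ when $n$ is large. It is preserved by taking minima, and its local instances add up along segments. Hence $\tilde h\in\mathcal L$ and $\tilde h^0\le\sigma$.

Every value of the clock is taken at a radius outside the interiors of the $I_n$, and $\tilde h=H$ on spheres of such radii. Therefore $\tilde h^0=\sigma$ and $\tilde h^{00}_+=b$. Also $\tilde h^{00}_-\le a$. It remains to choose $\Omega_n$, prove $\tilde h^{00}_-\ge a$, and check regularity in case (ii).

*Case 1: $\sigma(u)\le0$.* This is always so in (ii). Let $\Omega_n$ be the closed ball with center $x_n$ and radius $\eta_nt_n$. Sublinearity and (5.3) give, uniformly on $\Omega_n$,
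$$
H(x)-V_n(x)\le t_n\sigma(u)+o(\eta_n^2t_n)-\eta_n\|x-x_n\|.\tag{5.4}
$$
Thus $V_n>H$ on the boundary. Moreover $H-\tilde h=o(\|x\|)$, so $\tilde h$ is regular.

Every ray other than $\mathbb R_+u$ meets only finitely many of these balls, so only the direction $u$ needs attention. If $a(u)=-\infty$, there is nothing to prove. If $\sigma(u)<0$, then (5.4) gives $\tilde h=H$ near $0$.

Otherwise our index belongs to $P_*(u)$. Choose $\xi\in\partial h(0)\cap u^\perp$ with $\langle\xi,z\rangle=\ell(u;z)$. Since $\sigma\ge\langle\xi,\cdot\rangle$, for every $t>0$ we have
$$
V_n(tu)\ge\rho_n\Big(-\ell(u;z)-\|\xi\|\,\|z_n-z\|+\eta_n\operatorname{dist}(z_n,\mathbb Ru)\Big)-t_n^3.
$$
In the case of (S1), the right side is at least $\frac12t_n^2(a(u)-o(1))$. In the case of (S2), it is eventually at least $\frac12\|z\|\eta_n\rho_n-t_n^3$, whose ratio to $t_n^2$ tends to $+\infty$. Since $t/t_n\to1$ for $tu\in\Omega_n$, both cases give $\tilde h^{00}_-(u)\ge a(u)$.

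*Case 2: $\sigma(u)>0$.* We are then in (i), with $\tau(u)\le0$ and hence $u\notin D$. Take $\Omega_n=\{x:\|x\|\in I_n\}$. By (5.3), uniformly on $\Omega_n$,
$$
V_n(x)-H(x)\ge\big[\sigma(x-t_nu)-\sigma(x)\big]+\eta_n\|x-t_nu\|-o\big(\eta_n(t_n+\|x\|)\big).
$$
The bracket is nonnegative on $D$, because $\tau(u)\le0$. In particular, $\sigma(-u)\ge0$. If $L$ is a Lipschitz constant of $\sigma$, the bracket is therefore everywhere at least $-2L\min\{t_n,\|x\|\}$. On the two boundary spheres this is at least $-2L\eta_n^2(t_n+\|x\|)$.

On these spheres, and on each fixed ray in $D$, the ratio $\|x-t_nu\|/(t_n+\|x\|)$ is bounded away from zero. Hence, for large $n$, we have $V_n>H$ on $\partial\Omega_n$ and on the intersection of that ray with $\Omega_n$. The lower derivative is thus unchanged on $D$. Outside $D$ it remains $-\infty$. ∎

**Example 5.2.** In Example 3.2, the jet forces a strict local Pareto minimum of order two exactly when $\beta>1$, and allows one exactly when $\beta>0$.

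Nonsmoothness produces such a gap even when $a_k=b_k$. On $C=X=\mathbb R^2$, let
$$
f_1(x)=\max\{x_2,2x_2\}+x_1^2,\qquad f_2(x)=-x_2-\beta x_1^2.
$$
At the critical directions $u=\pm(1,0)$, we have $\ell_1(u;z)=\min\{z_2,2z_2\}$, $\ell_2(u;z)=-z_2$, $a_1(u)=2$ and $a_2(u)=-2\beta$. By Theorems 5.1 and 4.1, this jet forces a strict local Pareto minimum of order two exactly when $\beta<\frac12$, and allows one exactly when $\beta<1$.

**Corollary 5.3.** *Let $C=X=\mathbb R^d$. Suppose that $0$ is a weak local Pareto minimum of every regular problem with the jet of $h$. Then all critical directions lie on one line, and $|P_*(u)|\ge d$ for every critical $u\in\mathbb S$.*

*Proof.* By Theorem 5.1, (S1) and (S2) hold at every critical $u\in\mathbb S$, with $T^2(C,u)=T''(C,u)=X$. If $u'$ is also critical, put $z=u'-\langle u',u\rangle u$. Then $\ell_k(u;z)\le\sigma_k(u')\le0$ for $k\in P_*(u)$, so (S2) gives $z=0$.

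Choose $\xi_k\in\partial h_k(0)\cap u^\perp$ for $k\in P_*(u)$. By (S2), these vectors positively span $u^\perp$. For $d\ge2$, this requires at least $d$ vectors. For $d=1$, (S1) gives $P_*(u)\ne\emptyset$. ∎

**Remark 5.2.** In particular, the jet of $\|x\|^2$ on $\mathbb R^2$ is shared by a regular function with no local minimum at $0$. That function satisfies the hypotheses of [12, Theorem 5.1] for all nonzero critical directions. (At $u=0$, the strict inequality required there can never hold.) So that theorem needs an additional assumption, as the $C^1$ example of Ginchev and Ivanov [6, Example 4] already indicates. Its proof replaces $t_nu$ by $x_n$ in a second-order quotient, although their distance is only known to be $o(t_n)$.

## 6. Conclusions

For conic constraint sets in Banach spaces, (N$_\alpha$) with some $\alpha>0$ is the strongest necessary condition for a strict local Pareto minimum of order two that depends only on the constraint set and the jet. For arbitrary constraint sets in finite dimensions, (S1) and (S2) at the weakly critical directions give the weakest such sufficient condition. Where both results apply, every jet in the gap between them belongs both to a problem with a strict local Pareto minimum of order two and to a problem without even a weak local Pareto minimum. Closing that gap therefore requires information beyond these derivatives.
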